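\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\oN}{\overline{\mathcal N}}
\newcommand{\D}{\mathsf D}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Which activation functions let deep neural networks approximate
smooth and sparse functions without saturation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
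Networks of fixed depth reach the rate $n^{-r/d}$ for every smoothness $r$ when the
activation is smooth and not a polynomial, and they saturate when it is a spline. We classify
all Borel activations $\sigma$ that have a finite limit at $-\infty$. The networks have $n$
nonzero parameters of unrestricted magnitude and may also contain Heaviside and linear neurons,
which are not needed when $\sigma$ is a Lipschitz sigmoid. Consider the least depth at which the
$L^p$ error, $p<\infty$, is $O(n^{-r/d})$ along an infinite sequence of sizes $n$. We prove that
this depth is of order $r$, or of order $\log r$, or at most $12$ for all $r$. An explicit
condition on the finite differences of $\sigma$ decides which case occurs. Thus only activations
that are splines outside polynomially small sets saturate at every depth. Passing to a sequence
of sizes cannot be avoided in general. For monotone staircases and S-shaped polygons,
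saturation at every depth is equivalent to porosity of the knot set. In the non-porous case,
networks with the auxiliary neurons reach the rate in the uniform norm for all $n$.
The upper bounds extend to spatially sparse functions.
\end{abstract}

\begin{keyword}
Approximation theory, deep neural networks, saturation, activation function,
product gate, sparse approximation.
\end{keyword}

\end{frontmatter}

\section{Introduction}

The approximation power of a neural network depends on its size, its depth and its activation
function. For density, the role of the activation is well understood: a continuous activation is
universal exactly when it is not a polynomial \cite{Leshno}. For rates there is a further
obstacle. A family of networks \emph{saturates} if its rate of approximation stops improving once
the target is smooth enough. The problem of saturation for sigmoidal networks goes back to Chen
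\cite{Chen}; see the discussions in \cite{CLZ,Liu}.

Smoothness of the activation is one remedy. Mhaskar \cite{Mhaskar96} obtained the rate
$n^{-r/d}$ for all $r$ with shallow networks and very large weights. Chui, Lin and Zhou
\cite{CLZ} controlled the weights for univariate targets by adding a layer. Liu \cite{Liu}
combined Heaviside neurons, smooth sigmoids and a product gate to treat smooth and spatially
sparse functions of several variables. Recently Liu, Wang, Wu and Zhang \cite{LWWZ} reached this
rate at constant depth, with polynomially bounded weights, for the smooth activations used in
practice. In contrast, networks of fixed depth with ReLU or another spline activation do saturate
\cite{Yarotsky,PV,GKNV,LWWZ}.

These results leave open what causes saturation. The positive ones use the Taylor expansion of
the activation, and the negative ones count its polynomial pieces. A general sigmoidal function
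has neither. It may be a staircase with infinitely many steps, a singular function, or a
Lipschitz function with no second derivative. One might expect such functions to fill the gap
between the two behaviours with many intermediate ones.

We show that there are exactly three behaviours. We allow any Borel activation with a finite
limit at $-\infty$, together with Heaviside and linear neurons, and we do not bound the weights.
The depth needed for the $L^p$ rate $n^{-r/d}$, $p<\infty$, along a sequence of sizes is then of
order $r$, of order $\log r$, or bounded. The first two cases occur exactly when the activation
is, in a precise sense, almost piecewise linear or almost piecewise polynomial of higher degree.
Every other activation removes saturation with twelve hidden layers, however irregular it is.

For example, interpolate the logistic function piecewise linearly at $0$ and the points
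$\pm j^2$, $j\in\N$. The resulting activation does not saturate at depth twelve. If the points
$\pm2^j$ are used instead, it saturates at every depth.

Section 2 states the results, Section 3 compares them with earlier work, and Section 4 contains
the proofs.

\section{Main results}

Put $I=[0,1]$ and $X=I^d$, and write $|E|$ for Lebesgue measure. Let $\sigma_0$ be the indicator
of $[0,\infty)$. A function is \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at
$+\infty$. Given an activation $\sigma$, a \emph{net} with $L$ hidden layers is a function
\[
H(x)=\vec a\cdot\vec h_L(x)+b,\qquad \vec h_0(x)=x,\qquad
\vec h_l(x)=\vec\sigma_l\big(W_l\vec h_{l-1}(x)+\vec b_l\big),
\]
where each coordinate of $\vec\sigma_l$ applies $\sigma$, $\sigma_0$ or the identity. Its
\emph{depth} is $L$, and its \emph{size} is the number of nonzero weights and biases. Let
$\cH_{L,n}$ be the set of nets of depth at most $L$ and size at most $n$. Heaviside neurons are
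used in this way in \cite{Lin,Liu}, and identity neurons act as skip connections.

For $r=k+v$ with $k\in\N_0$ and $0<v\le1$, let $\Lip(r)$ consist of the $f\in C^k(X)$ whose
partial derivatives of order at most $k$ are bounded by $1$, and whose derivatives of order $k$
are $v$-H\"older with constant $1$. For fixed $d$ and $p$, set
\[
E_{L,n}(r)_p=\sup_{f\in\Lip(r)}\ \inf_{H\in\cH_{L,n}}\|f-H\|_{L^p(X)},
\]
\[
L_\sigma(r)=\min\Big\{L:\ \liminf_{n\to\infty}n^{r/d}E_{L,n}(r)_p<\infty\Big\}.
\]
The rate $n^{-r/d}$ is the usual benchmark, and it is optimal for continuous parameter selection
\cite{DHM}. Saturation at every depth means that $L_\sigma(r)$ is unbounded.

\subsection{Approximation of smooth functions}

\noindent\textbf{Assumption 1.} The function $\sigma:\R\to\R$ is Borel measurable and has a
finite limit at $-\infty$.

\medskip
This covers all Borel sigmoidal functions, as well as ReLU, its powers and its usual smooth
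versions. Write $\Delta_tF(x)=F(x+t)-F(x)$ and define
\[
\Omega_m(h)=\sup_{a>0,\ b\in\R,\ 0<t\le h}
\big|\{x\in I:\ (\Delta_{at}^m\sigma)(ax+b)\ne0\}\big|.
\]
This is the largest fraction of an interval on which an $m$-th difference, with relative step at
most $h$, fails to vanish. The \emph{order} $m(\sigma)$ is the least $m\ge1$ such that
\[
\Omega_m(h)=O(h^\gamma)\quad(h\to0)\qquad\text{for some }\gamma>0,
\]
with $m(\sigma)=\infty$ if there is no such $m$. Since $\Omega_{m+1}\le2\Omega_m$, the bound
holds for all $m\ge m(\sigma)$.

The Heaviside and Cantor functions have order $1$, and $\max(t,0)^q$ has order $q+1$ for
$q\in\N$. By Lemma \ref{lem:test} below, an activation of finite order agrees on every interval
with a piecewise polynomial with $M$ pieces, outside a fraction $O(M^{-\gamma})$ of the interval.
In particular, $m(\sigma)=\infty$ if there is an interval in which $\sigma$ agrees with no
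polynomial on a set of positive measure.

\begin{theorem}\label{thm:main}
Let Assumption 1 hold, and let $d\ge1$ and $1\le p<\infty$.
\begin{enumerate}
\item[(i)] If $m(\sigma)\le2$, then $L_\sigma(r)\asymp r$ as $r\to\infty$.
\item[(ii)] If $3\le m(\sigma)<\infty$, then $L_\sigma(r)\asymp\log r$ as $r\to\infty$.
\item[(iii)] If $m(\sigma)=\infty$, then $L_\sigma(r)\le12$ for all $r>0$. More precisely, there
is an infinite set $\cS\subset\N$, depending only on $\sigma$, such that
\[
E_{12,n}(r)_p\le C(\sigma,r,d,p)\,n^{-r/d}\qquad(n\in\cS).
\]
\end{enumerate}
In (i) and (ii), a depth of the stated order gives the rate for all $n$. In these two cases,
for every $L$ there is also an $\alpha<\infty$ such that each non-polynomial
$f\in C^\infty(X)$ satisfies
$\inf_{H\in\cH_{L,n}}\|f-H\|_{L^1(X)}\ge c(\sigma,L,f)\,n^{-\alpha}$ for all $n$, with $c>0$.
\end{theorem}

Part (iii) is the main assertion. It shows that the counting of polynomial pieces is the only
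obstruction. As a consequence, no activation satisfying Assumption 1 requires a depth of order
$\sqrt r$ or $\log\log r$. The auxiliary neurons can be removed under a weak condition.

\begin{corollary}\label{cor:plain}
Let $\sigma$ be continuous and sigmoidal, with a finite nonzero derivative at some point. This
holds for every Lipschitz sigmoidal function. Then Theorem \ref{thm:main} remains true for nets
in which every hidden neuron applies $\sigma$.
\end{corollary}

One cannot always take $\cS=\N$ in Theorem \ref{thm:main}(iii); see Example \ref{ex}. For two
natural families one can, and the criterion becomes geometric.

\medskip
\noindent\textbf{Assumption 2.} The function $\sigma$ is sigmoidal, and there is a locally finite
set $\Sigma\subset\R$ such that one of the following holds.
\begin{enumerate}
\item[(a)] $\sigma$ is nondecreasing, locally constant off $\Sigma$, and jumps at each point of
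$\Sigma$.
\item[(b)] $\sigma$ is continuous, convex on $(-\infty,0]$, concave on $[0,\infty)$, locally
affine off $\Sigma$, and changes slope at each point of $\Sigma$.
\end{enumerate}
The set $\Sigma$ is \emph{porous} if, for some $\varepsilon>0$, every bounded interval $J$
contains an interval of length $\varepsilon|J|$ that misses $\Sigma$.

\begin{theorem}\label{thm:porous}
Let Assumption 2 hold. If $\Sigma$ is porous, then $L_\sigma(r)\asymp r$ as $r\to\infty$, for
$1\le p\le\infty$. If $\Sigma$ is not porous, then
\[
E_{12,n}(r)_\infty\le C(\sigma,r,d)\,n^{-r/d}\qquad\text{for all }r>0,\ d\ge1,\ n\ge1.
\]
\end{theorem}

The sizes of the jumps, or of the changes of slope, play no role. The set $\{\pm2^j\}$ is porous
and $\{\pm j^2\}$ is not, which gives the example in the introduction.

\subsection{Sparse approximation}

We use the notion of spatial sparseness from \cite{Lin,Liu}. Divide $X$ into $N^d$ disjoint cubes
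of side $1/N$.

\medskip
\noindent\textbf{Assumption 3.} The function $f\in\Lip(r)$ vanishes outside the union $S$ of $s$
of these cubes.

\begin{theorem}\label{thm:sparse}
Let Assumptions 1 and 3 hold with $m(\sigma)=\infty$, and let $1\le p<\infty$ and $T>0$. If
$n\in\cS$, $n\ge C_0s$ and $N\le n^T$, then there is $H\in\cH_{12,n}$ with
\[
\|f-H\|_{L^p(X)}\le C\Big(\frac s{N^d}\Big)^{\frac rd+\frac1p}n^{-\frac rd},
\qquad \|H\|_{L^p(X\setminus S)}\le Cn^{-T}.
\]
Here $C_0=C_0(r,d)$ and $C=C(\sigma,r,d,p,T)$. Under Assumption 2 with $\Sigma$ not porous, the
same holds with $\cS=\N$, and $p=\infty$ is allowed.
\end{theorem}

\section{Related work}

The closest results are \cite{Liu} and \cite{LWWZ}. Like \cite{Mhaskar96,CLZ,DLM}, they assume
that the activation has derivatives of an order that grows with $r$. They use fewer layers than
we do, and they bound the weights polynomially. We prove no bound on the weights, and we have
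not tried to minimize the number $12$. Our contribution is to replace sufficient conditions on
the activation by a necessary and sufficient one.

For splines with finitely many knots, parts (i) and (ii) of Theorem \ref{thm:main} follow known
lines. Lower bounds come from counting pieces \cite{Telgarsky,Yarotsky,PV,GKNV}. Upper bounds
come from bit extraction, as in \cite{Kong}, or from composing powers, as in \cite{Mhaskar93}.
We extend them to activations whose singularities may be dense. In (ii) this requires producing
the square function without assuming a second derivative anywhere.

Zhang, Lu and Zhao \cite{ZLZ} transfer ReLU results to many other activations. A transfer of this
kind inherits the depth requirements of ReLU. Particular activations with a periodic part are
known to be very expressive \cite{YZ,SYZ,LSYZ}, but they are designed for that purpose. In
Theorem \ref{thm:main}(iii) the activation is given, and a periodic signal or a polynomial has to
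be extracted from it.

Several ideas in the proofs are borrowed. The reduction to local Taylor polynomials and product
gates follows \cite{CLM,Yarotsky,CLZ,Liu}. Lemma \ref{lem:test} is a measurable version of the
low-degree test of Rubinfeld and Sudan \cite{RS}. Proposition \ref{prop:tame} was suggested by
dichotomies for o-minimal structures \cite{MPP,Miller}. Lemma \ref{lem:res} follows Furstenberg's
alternative between periodic structure and weak mixing \cite{Furstenberg}, made quantitative with
the norms of Gowers \cite{Gowers}. Recovering a number from rough phases of its dyadic multiples
is the idea of Kitaev's phase estimation \cite{Kitaev}.

\section{Proofs}

Sections 4.1 and 4.2 reduce the upper bounds to univariate polynomials and prove the lower
bounds. We then distinguish two kinds of activation. Either the level sets of all shallow nets
of bounded size are regular, and a blow-up produces polynomials (Section 4.3). Or some of these
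level sets oscillate, and they can be used to read the digits of the input (Section 4.4).

Nets can be composed without an extra layer, and the size of the composition is polynomial in the
sizes of the parts. For bits $z_i\in\{0,1\}$ we have
$z_1\cdots z_j=\sigma_0(z_1+\dots+z_j-j)$. Hence a polynomial of degree $D$ in $J$ bits is
computed by one layer of at most $(J+1)^D$ neurons.

\subsection{Gates and localized approximation}

A \emph{gate of accuracy $\varepsilon$} for a univariate polynomial $P$ is a net $G$ such that
$|G|\le2+\max_{[-5,5]}|P|$ on $I$, and $|G-P|\le\varepsilon$ on $I$ outside a set of measure at
most $\varepsilon$. It is \emph{uniform} if that set is empty. We say that
$\mathsf G(m,L,K,\cS)$ holds if every polynomial of degree at most $m$ has a gate in
$\cH_{L,\sqrt n}$ of accuracy $n^{-K}$, for all large $n\in\cS$.

\begin{lemma}\label{lem:gate}
Let $f$ satisfy Assumption 3 with $r=k+v$, and let $1\le p<\infty$. Suppose that
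$\mathsf G(k+1,L,K,\cS)$ holds. For all large $n\in\cS$ with $n\ge C_0s$ there is
$H\in\cH_{L+3,n}$ such that
\[
\|f-H\|_{L^p(X)}\le C\Big(\frac s{N^d}\Big)^{\frac rd+\frac1p}n^{-\frac rd}+Cn^{-\frac Kp},
\qquad\|H\|_{L^p(X\setminus S)}\le Cn^{-\frac Kp}.
\]
The constants and the threshold for $n$ do not depend on $f,N,s$. For uniform gates, $n^{-K/p}$
can be replaced by $n^{-K}$, and $p=\infty$ is allowed. If only $\mathsf G(2,L,K,\cS)$ holds, the
same is true with depth $3+(L+1)\lceil\log_2(k+1)\rceil$.
\end{lemma}

\begin{proof}
Divide each cube of $S$ into $\lfloor(n/(C_0s))^{1/d}\rfloor^d$ equal disjoint cubes $Q$. Let
$P_Q$ be the Taylor polynomial of $f$ of degree $k$ at the centre of $Q$, and put
\[
\Phi=\sum_Q1_QP_Q=\sum_{|\alpha|\le k}c_\alpha(x)x^\alpha .
\]
Then $\Phi=f=0$ off $S$, and $|f-\Phi|\le C(s/(nN^d))^{r/d}$ on $S$. The step functions
$c_\alpha$ are bounded by some $B=B(r,d)\ge1$. Two Heaviside layers compute all $1_Q$. A third
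layer of identity neurons holds the $c_\alpha(x)$ and the coordinates of $x$. For large $C_0$
this uses at most $n/2$ parameters.

After padding with ones, each term of $\Phi$ is a product of $m=k+1$ numbers
$y_i(x)\in[-B,B]$. For every $b\in I$,
\[
y_1\cdots y_m=\frac1{2^mm!}\sum_{\epsilon\in\{\pm1\}^m}
\epsilon_1\cdots\epsilon_m\,(b+\epsilon\cdot y)^m .
\]
Replace the $m$-th power on $[-mB,mB+1]$ by a rescaled gate. The result is bounded by a constant.
For each $x$, its error is $O(n^{-K})$ for all $b$ outside a set of measure $O(n^{-K})$. By
Fubini's theorem, some fixed $b$ gives this error for all $x$ outside a set of measure
$O(n^{-K})$. Summing over $\alpha$ gives a net $H$ with $\|H-\Phi\|_p\le Cn^{-K/p}$, at the cost
of $O(\sqrt n)$ more parameters. Uniform gates leave no exceptional set.

For the last assertion, multiply the factors in a binary tree. Use the case $m=2$ at each node,
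followed by an identity neuron. The inputs of each node are bounded by a constant, so the errors
and the exceptional measures remain $O(n^{-K})$.
\end{proof}

\subsection{Activations of finite order saturate}

\begin{lemma}\label{lem:test}
Suppose that $\Omega_m(h)=O(h^\gamma)$. Divide any bounded interval $J$ into $M$ equal parts.
There is a function that is a polynomial of degree less than $m$ on each part and equals $\sigma$
on $J$ outside a set of measure at most $CM^{-\gamma}|J|$. Here $C$ is independent of $J$ and $M$.
\end{lemma}

\begin{proof}
Let $F$ be a Borel function, and let $\theta$ be the measure of
$\{(x,t)\in[0,(m+1)^2]^2:\Delta_t^mF(x)\ne0\}$. We claim that $F$ equals a polynomial of degree
less than $m$ on $I$, outside a set of measure at most $C_m\theta$. Apply this to $\sigma$ with
each part of $J$ rescaled to $I$. The enlarged parts have bounded overlap, so the $M$ values of
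$\theta$ sum to at most $CM\,\Omega_m(C/M)$. The lemma follows.

To prove the claim we may assume that $\theta$ is small. Put $Y=[0,m+1]$,
$c_i=(-1)^{i+1}\binom mi$ and $V(x,t)=\sum_{i=1}^mc_iF(x+it)$. Thus $\Delta^m_tF(x)=0$ means
$F(x)=V(x,t)$. For every fixed $x\in Y$,
\[
V(x,t)=\sum_{i,j=1}^mc_ic_jF(x+it+jt')=V(x,t')
\]
for all $(t,t')\in Y^2$ outside a set of measure at most $2m\theta$. Hence $V(x,\cdot)$ takes a
single value $P(x)$ on $Y$, outside a set of measure at most $2\theta$. The function $P$ is
measurable, being a median. If $F(x)\ne P(x)$, then $\Delta_t^mF(x)\ne0$ for a set of $t$ of
measure at least $1$. So $|\{x\in Y:F(x)\ne P(x)\}|\le\theta$.

Fix $x,u\in I$. For all $(t,t')\in I^2$ outside a set of measure $O(\theta)$ we have
\[
P(x+ju)=V(x+ju,t+jt')\ \ (0\le j\le m),\qquad
\Delta^m_{u+it'}F(x+it)=0\ \ (1\le i\le m).
\]
One such pair gives $\Delta_u^mP(x)=\sum_ic_i\Delta^m_{u+it'}F(x+it)=0$.

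Choose $B$ with $|\{|P|>B\}|<1/m$. For each $x\in I$, some $u\in I$ satisfies $|P(x+iu)|\le B$
for $1\le i\le m$, and so $|P(x)|\le2^mB$. Dividing $\Delta_u^mP=0$ by $u^m$ and letting $u\to0$
now gives $P^{(m)}=0$ on $(0,1)$ in the sense of distributions. This proves the claim.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $m(\sigma)\le q+1$ with $q\in\N$, and put $D=q^L$. If $f\in C^\infty(X)$ is not a polynomial
of degree at most $D$, then for some $c=c(\sigma,L,f)>0$,
\[
\inf_{H\in\cH_{L,n}}\|f-H\|_{L^1(X)}\ge c\,n^{-C_\sigma LD^2}\qquad(n\ge1).
\]
\end{proposition}

\begin{proof}
We use two standard facts. Remez's inequality gives $\max_I|P|\le(4/|E|)^D\sup_E|P|$ for
$E\subset I$ and $\deg P\le D$. If $|\phi^{(j)}|\ge\lambda$ on an interval, then
$\{|\phi|\le\tau\}$ has measure at most $C_j(\tau/\lambda)^{1/j}$ in that interval \cite{CCW}.

Suppose a polynomial $P$ of degree at most $D$ maps $I$ onto $I$, and let $E\subset I$. Since
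$\max_I|P'|\ge1$, the set $\{|P'|\le\tau\}$ has measure at most $4\tau^{1/D}$. The rest of
$P^{-1}(E)$ has measure at most $D|E|/\tau$. Hence
\begin{equation}\label{eq:preimage}
|I\cap P^{-1}(E)|\le C_D|E|^{1/(2D)}.
\end{equation}

Restrict $H\in\cH_{L,n}$ to a segment parametrized by $I$. At most $n$ neurons affect its output.
We construct, layer by layer, a partition of $I$ into intervals and an exceptional set. Off this
set, each neuron of layer $l$ will equal a polynomial of degree at most $q^l$ on each interval.

Consider one interval and one neuron of the next layer. Off the exceptional set its input is a
polynomial $P$. Nothing is needed if $P$ is constant or the neuron is linear. For a Heaviside
neuron, cut at the zeros of $P$. For a $\sigma$-neuron, apply Lemma \ref{lem:test} to the range of
$P$ with $M=\lceil C n^{2D/\gamma}\rceil$, and cut at the preimages of the division points. By
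\eqref{eq:preimage}, for large $C$ the new exceptional set is at most a fraction $1/(4n)$ of the
interval.

Each layer multiplies the number of intervals by $O(nDM)$. So, outside a set of measure $1/4$,
$H$ is a piecewise polynomial of degree at most $D$ with $R\le Cn^{L(1+2D/\gamma)}$ pieces.

Some directional derivative of $f$ of order $D+1$ is bounded away from zero on a small cylinder
in $X$ parallel to that direction. On each segment of this cylinder, the set where $|f-H|\le\tau$
has relative measure at most $1/4+CR\tau^{1/(D+1)}$. This is at most $1/2$ for
$\tau=cR^{-(D+1)}$. Integrating over the segments completes the proof.
\end{proof}

\subsection{Tame activations}

Let $\cN_\kappa$ be the set of functions $c_0+\sum_{j=1}^\kappa c_j\sigma(a_jx+b_j)$ on $\R$. It
is invariant under affine changes of the variable and of the value. Let $\cX_\kappa$ be the set
of $1$-periodic functions that equal $\sigma_0\circ F$ on $[0,1)$ for some $F\in\cN_\kappa$.
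Norms of periodic functions are taken over one period. Put $A_hf(x)=h^{-1}\int_0^hf(x+t)\,dt$.
We call $\sigma$ \emph{tame} if for every $\kappa$ there is $\gamma>0$ with
\[
\sup_{\chi\in\cX_\kappa}\|A_h\Delta_h\chi\|_1=O(h^\gamma)\qquad(h\to0).
\]

In this subsection $\sigma$ is tame. Since $A_{2h}-A_h=\frac12A_h\Delta_h$, summation over dyadic
scales gives $\|\chi-A_h\chi\|_1=O(h^\gamma)$. The function $A_h\chi$ is $h^{-1}$-Lipschitz, so
$\|\Delta_t\chi\|_1\le Ch^\gamma+|t|/h$. Take $h=|t|^{1/2}$ and apply this to $F$ and $-F$. For
some $\gamma_\kappa>0$ we obtain
\begin{equation}\label{eq:stable}
|\{x\in I:\sgn F(x+t)\ne\sgn F(x)\}|\le C_\kappa|t|^{\gamma_\kappa}
\qquad(F\in\cN_\kappa,\ t\in\R),
\end{equation}
where $\sgn0=0$.

Let $\oN_\kappa$ be the closure of $\cN_\kappa$, among real-valued functions, under local
convergence in measure. The union $\oN=\bigcup_\kappa\oN_\kappa$ is a vector space. Apply
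\eqref{eq:stable} to $F-c$ and integrate against $dc/(1+c^2)$. This bounds the $L^1$ norm of
$\Delta_t\arctan F$ on any unit interval by $\pi C_\kappa|t|^{\gamma_\kappa}$, and the bound
passes to $\oN_\kappa$. The Kolmogorov--Riesz theorem gives the following.

\medskip
\noindent(C)\quad Every sequence in $\oN_\kappa$ has a subsequence converging almost everywhere
on $\R$ to a function with values in $[-\infty,\infty]$.

\medskip
Write $\tau_qF=F(\cdot+q)$. Let $\mathcal D$ be the countable ring of finite sums
$\sum c_i\tau_{q_i}$ with $c_i,q_i\in\Q$.

\begin{lemma}\label{lem:blow}
Let $F_\nu\in\cN_\kappa$, $0<t_\nu\to0$, and $E_\nu\subset I$ with $|E_\nu|=t_\nu^{o(1)}$. After
passing to a subsequence, there are $x_\nu\in E_\nu$ and a set $U\supset\Q$ of full measure in
$\R$ such that $\phi_\nu(u)=F_\nu(x_\nu+t_\nu u)$ has the following properties. For each
$\D\in\mathcal D$, with $\psi_\nu=\D\phi_\nu$:
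\begin{enumerate}
\item[(a)] for each $u\in U$, $\sgn\psi_\nu(u)=\sgn\psi_\nu(0)$ for all large $\nu$;
\item[(b)] if $\psi_\nu(0)\ne0$ for all large $\nu$, there is $\rho=\rho(\D)\in[0,\infty]$ such
that $\psi_\nu(u+q)/\psi_\nu(u)\to\rho^q$ for all $u\in U$ and all rational $q>0$.
\end{enumerate}
If $0<\rho<\infty$ in (b), then $c_\nu\psi_\nu(u)\to\rho^u$ almost everywhere along a further
subsequence, for suitable constants $c_\nu\ne0$.
\end{lemma}

\begin{proof}
Enumerate $\mathcal D$ and $\Q$. Let $\mu_j$ be Lebesgue measure on $[-j,j]$ plus unit masses at
the first $j$ rationals. For a base point $x\in I$, let $B_{j,\nu}(x)$ be the set of $u$ at which
the equality in (a) fails for one of the first $j$ operators. By \eqref{eq:stable},
\[
\int_I\mu_j(B_{j,\nu}(x))\,dx\le C_j't_\nu^{\gamma_j'}
\]
for some $\gamma_j'>0$. For a large $\nu=\nu_j$ this is less than $2^{-j}|E_\nu|$. So some
$x_\nu\in E_\nu$ has $\mu_j(B_{j,\nu}(x_\nu))<2^{-j}$, and the Borel--Cantelli lemma gives (a).

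By a diagonal argument, we may assume that each $\sgn\D\phi_\nu(0)$ is eventually constant. When
it is nonzero, we may also assume that $\psi_\nu(q)/\psi_\nu(0)$ has a limit
$\rho_q\in[0,\infty]$ for each $q\in\Q$. Applying (a) to $\D$ and to $(\tau_q-c)\D$ for all
$c\in\Q$ shows that $\psi_\nu(u+q)/\psi_\nu(u)\to\rho_q$ on $U$. Hence $\rho_{jq}=\rho_q^{\,j}$
for $j\in\N$, which proves (b).

For the last assertion we may assume $\psi_\nu(0)>0$. By (a), the medians of $\psi_\nu$ on $I$
are eventually positive. Divide $\psi_\nu$ by a median and take a limit $\psi$ by (C). The
function $\rho^{-u}\psi(u)$ is invariant under rational translations, so it is constant almost
everywhere. The normalization excludes the values $0$ and $\infty$.
\end{proof}

\begin{proposition}\label{prop:tame}
Let $\sigma$ be tame. Then $\oN$ contains every polynomial of degree less than $m(\sigma)$. Under
Assumption 1, $\mathsf G(m,3,K,\N)$ holds for all $m<m(\sigma)$ and all $K>0$.
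\end{proposition}

\begin{proof}
Let $1\le m<m(\sigma)$, and assume by induction that $\oN$ contains the polynomials of degree
less than $m$. There are $t_\nu\to0$ and $F_\nu\in\cN_1$ such that
$f_\nu=\Delta^m_{t_\nu}F_\nu$ is nonzero on a set $Z_\nu\subset I$ of measure $t_\nu^{o(1)}$. Put
\[
Z_\nu(t)=\{x\in Z_\nu:\ f_\nu(x+t)/f_\nu(x)\notin[1/2,2]\}.
\]
Translation is continuous in measure, so $|Z_\nu(t)|\to0$ as $t\to0$ for each fixed $\nu$.

Observe that we are done if $\rho^u\in\oN$ for some positive $\rho\ne1$. Indeed, all
$e^{\lambda u}$ then lie in one $\oN_\kappa$, and
$u^m=\lim_{\lambda\to0}\lambda^{-m}(e^{\lambda u}-1)^m\in\oN$.

\emph{Step 1: the case of rapid growth.} Suppose that $|Z_\nu(t_\nu)|\ge|Z_\nu|/2$ for infinitely
many $\nu$. For such $\nu$ there is $j\ge1$ such that $t'_\nu=2^{-j}t_\nu$ satisfies
\[
|Z_\nu(2t_\nu')\setminus Z_\nu(t_\nu')|\ge\frac{|Z_\nu|}{4j^2}=(t'_\nu)^{o(1)}.
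\]
Apply Lemma \ref{lem:blow} to $f_\nu$, $t'_\nu$ and these sets, with $\D$ the identity. Then
$\rho\in[1/2,2]$ and $\rho^2\notin(1/2,2)$. So $\rho\ne1$ and $\rho^u\in\oN$, and we are done.

\emph{Step 2: constant differences.} Otherwise apply Lemma \ref{lem:blow} to $F_\nu$, $t_\nu$ and
$Z_\nu\setminus Z_\nu(t_\nu)$. Now $\rho(\Delta_1^m)\in[1/2,2]$, and we are again done unless it
equals $1$. In that case, after multiplying $\phi_\nu$ by constants, $\Delta_1^m\phi_\nu\to1$
almost everywhere.

For $j\in\N$ we have $\Delta_1=\mathsf S_j\Delta_{1/j}$, where
$\mathsf S_j=\sum_{i=0}^{j-1}\tau_{i/j}$. Thus $\Delta_1^m\phi_\nu$ is a sum of $j^m$ rational
translates of $\Delta^m_{1/j}\phi_\nu$. By (a), their values at $0$ eventually have the same
sign, which must be nonzero. By (b), $\rho(\Delta_{1/j}^m)=\rho(\Delta_1^m)=1$, and so
$\Delta^m_{1/j}\phi_\nu\to j^{-m}$ almost everywhere. Therefore $g_\nu=\phi_\nu-u^m/m!$
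satisfies, with $l=m$,
\begin{equation}\label{eq:diff}
\Delta^l_{1/j}g_\nu\to0\quad\text{almost everywhere, for every }j\in\N.
\end{equation}

\emph{Step 3: integration.} Suppose that \eqref{eq:diff} holds for some $1\le l\le m$, and that
the functions $g_\nu+u^m/m!$ lie in one $\oN_\kappa$. Subtract from $g_\nu$ a multiple of
$u^{l-1}$ so that $0$ is a median of $\Delta_1^{l-1}g_\nu$ on $I$. This preserves both
hypotheses, with a larger $\kappa$. By (C), a subsequence of $\Delta_1^{l-1}g_\nu$ converges
almost everywhere in $[-\infty,\infty]$.

In $\mathcal D$, the operator $\mathsf S_j-j$ is a multiple of $\Delta_{1/j}$. Hence both
\[
\Delta_{1/j}\Delta_1^{l-1}\qquad\text{and}\qquad\Delta_1^{l-1}-j^{l-1}\Delta_{1/j}^{l-1}
\]
are multiples of $\Delta^l_{1/j}$. The first fact shows that the limit is invariant under
rational translations. It is therefore constant, and it is $0$ by the choice of median. The
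second fact then gives \eqref{eq:diff} with $l-1$ in place of $l$. After $m$ such steps
$g_\nu\to0$ almost everywhere, and so $u^m\in\oN$.

\emph{Step 4: gates.} Let $P\in\oN_\kappa$ be a polynomial and $0<\varepsilon\le1$. Choose
\[
F(x)=c_0+\sum_{j=1}^\kappa c_j\big(\sigma(a_jx+b_j)-\sigma(-\infty)\big)
\]
with $|F-P|\le\varepsilon$ on $I$ outside a set of measure $\varepsilon$. Put $B=2+\max_I|P|$ and
$z=\sigma_0(F-B)+\sigma_0(-F-B)$. Define
\[
G(x)=c_0(1-z(x))+\sum_{j=1}^\kappa c_j\big(\sigma(a_jx+b_j-Rz(x))-\sigma(-\infty)\big).
\]
Then $G=F$ where $|F|<B$. For large $R$ we have $|G|\le1$ on the rest of $I$. So $G$ is a gate of
accuracy $\varepsilon$ and depth $3$, and its size is bounded independently of $\varepsilon$.
\end{proof}

\subsection{Oscillating activations}

An \emph{oscillating sequence} is a sequence of pairs $(\chi,h)$, with all $\chi$ in one
$\cX_\kappa$, such that
\[
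h\to0\qquad\text{and}\qquad\delta:=\|A_h\Delta_h\chi\|_1=h^{o(1)}.
\]
Every activation that is not tame has one. Fix such a sequence and put
\[
\Lambda=\delta^{-1}\log(1/h)=h^{-o(1)},\qquad g=\Delta_h\chi,\qquad e(t)=e^{2\pi it}.
\]
The statements below concern all sufficiently late terms. Constants may depend on the sequence,
but not on the term.

If $\chi'\in\cX_\kappa$ comes from $F\in\cN_\kappa$, then for $k\in\N$ and $0\le y<k+1$,
\begin{equation}\label{eq:per}
\chi'(y)=\sum_{i=0}^k\sigma_0\big(\sigma_0(F(y-i))+\sigma_0(y-i)-\sigma_0(y-i-1)-2\big).
\end{equation}
The right side is a net of depth $3$ and size $O(\kappa k)$, with values in $\{0,1\}$ on all of
$\R$.

We need the Gowers norms on the circle. For bounded real periodic $f$, they are defined by
\[
\|f\|_{U^k}^{2^k}=\int_{I^{k+1}}\prod_{z\in\{0,1\}^k}f(b+a\cdot z)\,db\,da .
\]
They satisfy $\|f\|_{U^k}\ge|\int_If|$ and the Cauchy--Schwarz--Gowers inequality
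\cite{Gowers,HK}
\begin{equation}\label{eq:csg}
\Big|\int_{I^{k+1}}\prod_zf_z(b+a\cdot z)\,db\,da\Big|\le\prod_z\|f_z\|_{U^k}.
\end{equation}

The next lemma is the central step. It turns an arbitrary oscillation into correlation with a
pure wave of high frequency.

\begin{lemma}\label{lem:res}
There are constants $0<c\le1/2$ and $C$ with the following property. For each late term there are
a net $\psi:\R\to\{0,1\}$ in $\cH_{6,\Lambda^C}$ and a frequency $\xi\ge h^{-c}$ such that
\[
\Big|\int_I\psi(x)e(-\xi x)\,dx\Big|\ge\Lambda^{-C}.
\]
On $I$, the net $\psi$ is a Boolean function of at most $\Lambda^C$ functions
$\chi(\lambda x+b)$ with $\lambda,b\in I$.
\end{lemma}

\begin{proof}
Call a map $B:\{0,1\}^k\to\{0,1\}$ \emph{stored} if there are $\chi'\in\cX_\kappa$, $b\in I$ and
$a\in I^k$ with $\chi'(b+a\cdot z)=B(z)$ for all $z$. Here $\chi'$ need not belong to our
sequence. By \eqref{eq:per}, a stored map is computed by a net of depth $3$ and size
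$O(\kappa k^2)$.

\emph{Case 1: every Boolean map is stored.} We locate $x$ from a few values of $\chi$ and then
look up the answer.

Let $w=(A_h\Delta_h)^*A_hg$, where the star denotes the adjoint in $L^2$ of the circle. Thus
$w=\Delta_{-h}A_h^*A_hg$. Since $|g|\le1$, the function $w$ is bounded by $2$ and is
$4/h$-Lipschitz. Its integral over any interval is at most $2h$ in modulus. Moreover
$\int_I\chi w=\|A_hg\|_2^2\ge\delta^2$. For $(\lambda,b)$ uniform in $I^2$, put
\[
\Gamma(x,y)=\mathbb E\,\chi(\lambda x+b)w(\lambda y+b)
=\int_I\chi(b)\int_Iw(b+\lambda(y-x))\,d\lambda\,db .
\]
The properties of $w$ give
\[
\delta^2-\frac{4|x-y|}h\le\Gamma(x,y)\le\frac{2h}{|x-y|}.
\]
Take a grid in $I$ of spacing at most $h\delta^2/16$, with at most $h^{-2}$ points. For each
$x\in I$, the nearest grid point $y$ has $\Gamma(x,y)\ge3\delta^2/4$. Every $y$ with
$|x-y|\ge8h/\delta^2$ has $\Gamma(x,y)\le\delta^2/4$.

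Draw $k=\lceil C\delta^{-4}\log(1/h)\rceil$ independent pairs $(\lambda_i,b_i)$, and put
$z_i(x)=\chi(\lambda_ix+b_i)$. For $z\in\{0,1\}^k$, let $\hat y(z)$ be the first grid point that
maximizes $k^{-1}\sum_iz_iw(\lambda_iy+b_i)$. Fix $x$ and take $z=z(x)$. By Hoeffding's
inequality and a union bound, with probability at least $0.99$ all these averages differ from
$\Gamma(x,y)$ by less than $\delta^2/4$. In that event $|\hat y(z(x))-x|<8h/\delta^2$. By
Fubini's theorem we can fix the pairs so that this holds on a subset of $I$ of measure at least
$0.99$.

Put $\xi=\lceil h^{-1/2}\rceil$ and $B(z)=\sigma_0(\cos2\pi\xi\hat y(z))$. Since $B$ is stored,
$\psi(x)=B(z(x))$ is a net of depth $6$ and size at most $\Lambda^C$. It differs from
$\sigma_0(\cos2\pi\xi x)$ on a set of measure at most $0.01+O(\xi h/\delta^2)=0.01+o(1)$. The
latter function has Fourier coefficient $1/\pi$ at $\xi$. This settles Case 1.

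\emph{Case 2: some $B:\{0,1\}^k\to\{0,1\}$ is not stored.} Now $k$ is a constant. We show that
this single missing pattern forces periodic structure.

The function $g$ takes values in $\{-1,0,1\}$. If $g(y)=1$ then $\chi(y)=0$, and if $g(y)=-1$
then $\chi(y)=1$. Hence, for all $(b,a)\in I^{k+1}$,
\[
\prod_{z\in\{0,1\}^k}\big(|g|+(-1)^{B(z)}g\big)(b+a\cdot z)=0 .
\]
Expand the product and integrate. The term containing only $|g|$ is at least
$\|g\|_1^{2^k}\ge\delta^{2^k}$. By \eqref{eq:csg}, each of the other $2^{2^k}-1$ terms has
modulus at most $\|g\|_{U^k}$. Therefore
\begin{equation}\label{eq:large}
\|g\|_{U^k}^{2^k}\ge(\delta/2)^{4^k}.
\end{equation}

Write $\partial_af(x)=f(x)f(x+a)$. Put $R=h^{-1/(2k)}$ and $\eta=c_k(\delta/2)^{4^k}$, with a
small constant $c_k>0$. Suppose that every $f=\partial_{a_1}\cdots\partial_{a_j}g$ with
$0\le j<k$ satisfies
\begin{equation}\label{eq:nofreq}
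\Big|\int_If(x+\ell t)e(-\xi t)\,dt\Big|\le\eta
\qquad(x\in\R,\ 0<\ell\le1,\ |\xi|\ge R).
\end{equation}
We shall contradict \eqref{eq:large}.

Fix $f$ and $\ell$, and let $M(x)$ be the supremum of the left side of \eqref{eq:nofreq} over
\emph{all} real $\xi$. Put $\ell'=\eta\ell/R$. When $|\xi|<R$, translating $f$ by at most $\ell'$
changes the integral by at most $2\pi\eta+2\eta/R\le9\eta$. Averaging over these translations
gives
\[
M(x)\le9\eta+A_\ell|A_{\ell'}f|(x).
\]
For fixed $x$, the function $y\mapsto\int_If(x+\ell t)f(y+\ell t)\,dt$ has Fourier coefficients
bounded by $M(x)$ times the moduli of those of $f$. Parseval's identity and $|f|\le1$ give
\[
\int_I\|A_\ell\partial_af\|_2^2\,da\le\int_IM(x)^2\,dx\le162\eta^2+2\|A_{\ell'}f\|_2^2 .
\]
Hence $u_j(\ell)=\int_{I^j}\|A_\ell\partial_{a_1}\cdots\partial_{a_j}g\|_2^2\,da$ satisfies
\[
u_{j+1}(\ell)\le162\eta^2+2u_j(\eta\ell/R).
\]
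The integral of $g=\Delta_h\chi$ over any interval is at most $h$ in modulus, so
$u_0(\ell)\le(h/\ell)^2$. Iterating,
\[
\|g\|_{U^k}^{2^k}=u_{k-1}(1)\le C_k\eta^2+2^kh^2(R/\eta)^{2k}=C_k\eta^2+h^{1-o(1)}.
\]
This contradicts \eqref{eq:large} when $c_k$ and $h$ are small.

So \eqref{eq:nofreq} fails for some $f,x,\ell,\xi$. Since $f$ is real, we may take $\xi\ge R$.
One of the sets $\{t:f(x+\ell t)=\pm1\}$ has an indicator $\psi$ whose coefficient at $\xi$ is at
least $\eta/2$ in modulus. This $\psi$ is a Boolean function of at most $2^k$ functions
$\chi(\ell t+b)$, where $b\in I$ by periodicity. It is computed by a net of depth $4$ and bounded
size.
\end{proof}

\begin{proposition}\label{prop:osc}
Given an oscillating sequence, there is $c'>0$ such that every polynomial $P$ has, for all late
terms, a gate of depth at most $9$, size at most $\Lambda^{C(P)}$ and accuracy $h^{c'}$. If each
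$\chi$ is a step function with $O(1/h)$ discontinuities per period, the gates can be taken
uniform.
\end{proposition}

\begin{proof}
Take $\psi,\xi,c,C$ from Lemma \ref{lem:res}. Put $\eta=\Lambda^{-C}$ and
$J=\lfloor\frac c2\log_2(1/h)\rfloor$.

\emph{Step 1: waves of prescribed frequency.} Let $Q=2^j$ with $0\le j\le J$, so that
$Q/\xi\le\eta/2$. Cut $I$ into intervals of length $Q/\xi$ and one shorter remainder. On one of
the full intervals, the mean of $\psi(x)e(-\xi x)$ has modulus at least $\eta/2$. Rescale this
piece of $\psi$ to $[0,1)$ and extend it periodically. The resulting function $\psi_j$ satisfies
\[
|\mu|\ge\eta/2,\qquad\text{where }\mu=\int_I\psi_j(x)e(-Qx)\,dx .
\]
As in \eqref{eq:per}, one more layer computes $\psi_j$ on $[0,2]$, so it has depth at most $7$.

Draw $b_1,\dots,b_Y$ independently and uniformly from $I$, where
$Y=\lceil C'\eta^{-2}\log(1/h)\rceil$, and put
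\[
Z_j(x)=\frac1{\mu Y}\sum_{i=1}^Y\psi_j(x+b_i)e(-Qb_i).
\]
Its expectation is $e(Qx)$. For large $C'$, Hoeffding's inequality shows that for each $x$ the
deviation exceeds $1/20$ with probability at most $h^3$. We can therefore fix the $b_i$ so that
\begin{equation}\label{eq:clock}
|Z_j(x)-e(2^jx)|\le1/10
\end{equation}
on $I$, outside a set of measure at most $h^3$.

Under the additional hypothesis, $\psi_j$ has at most $h^{-1-o(1)}$ discontinuities per period.
Divide $I$ into $\lceil h^{-2}\rceil$ equal closed cells. A random translate of a given cell
contains a discontinuity with probability at most $h^{1/2}$. By Hoeffding's inequality, this
happens for at most $\eta Y/100$ of the $b_i$, except with probability $h^3$. Then $Z_j$ varies
by at most $1/50$ on the cell, while $e(Qx)$ varies by $o(1)$. A union bound over the cells and
their left endpoints gives a choice of the $b_i$ for which \eqref{eq:clock} holds on all of $I$.

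\emph{Step 2: reading the input.} An eighth layer computes the $2J+2$ bits
$\sigma_0(\operatorname{Re}Z_j)$ and $\sigma_0(\operatorname{Im}Z_j)$. They determine
$\theta_j\in\{\frac18,\frac38,\frac58,\frac78\}$ such that $e(\theta_j)$ bisects a quadrant
containing $Z_j(x)$. Let $\langle t\rangle\in[-\frac12,\frac12)$ be the representative of $t$
modulo $1$, and define
\[
\tilde x=\theta_0+\sum_{j=0}^{J-1}2^{-j-1}\langle\theta_{j+1}-2\theta_j\rangle .
\]
We always have $|\tilde x|\le2$.

Suppose that $x\in[\frac14,\frac34]$ and that \eqref{eq:clock} holds for all $j$. Then
$\theta_j\equiv2^jx+\epsilon_j$ modulo $1$, where
\[
|\epsilon_j|\le\frac18+\frac{\arcsin(1/10)}{2\pi}<\frac17 .
\]
It follows that $\theta_0=x+\epsilon_0$ and
$\langle\theta_{j+1}-2\theta_j\rangle=\epsilon_{j+1}-2\epsilon_j$. The sum telescopes to
$\tilde x=x+2^{-J}\epsilon_J$.

\emph{Step 3: the polynomial.} Each term of $\tilde x$ depends on at most four bits. So
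$P(2\tilde x-\frac12)$ is a polynomial of degree at most $4\deg P$ in $2J+2$ bits, and a ninth
layer computes it. For an input $t\in I$, take $x=t/2+1/4$. The error is $O(2^{-J})$ outside a
set of measure at most $2(J+1)h^3$, and everywhere in the uniform case. The size is at most
$\Lambda^{C(P)}$, and we may take $c'=c/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use Lemma \ref{lem:gate} with $N=s=1$. Finitely many values of $n$ can be absorbed into the
constants by taking $H=0$.

\emph{Step 1: activations that are not tame.} Take an oscillating sequence and write
$\Lambda=h^{-\epsilon}$, so that $\epsilon\to0$. Let $\cS$ consist of the numbers
$n=\lceil h^{-\sqrt\epsilon}\rceil$. Along the sequence, $n\ge\Lambda\to\infty$,
$\Lambda=n^{o(1)}$, and $h$ decays faster than every power of $n$. By Proposition
\ref{prop:osc}, $\mathsf G(m,9,K,\cS)$ holds for all $m$ and $K$. Lemma \ref{lem:gate} with
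$K=pr/d$ gives the estimate in (iii).

\emph{Step 2: part (iii).} It remains to consider a tame $\sigma$ with $m(\sigma)=\infty$.
Proposition \ref{prop:tame} gives $\mathsf G(m,3,K,\N)$ for all $m$ and $K$. So (iii) holds with
$\cS=\N$.

\emph{Step 3: lower bounds.} Let $m(\sigma)<\infty$ and $q=\max\{1,m(\sigma)-1\}$. The last
assertion of the theorem is contained in Proposition \ref{prop:lower}. The function $e^{x_1-1}$
belongs to every $\Lip(r)$. Hence $L\ge L_\sigma(r)$ implies $r/d\le C_\sigma Lq^{2L}$. This
gives $L\ge cr$ if $q=1$, and $L\ge c\log r$ for large $r$ if $q\ge2$.

\emph{Step 4: the upper bound in (ii).} By Steps 1 and 3, an activation of finite order is tame.
Since $m(\sigma)\ge3$, Proposition \ref{prop:tame} gives $\mathsf G(2,3,K,\N)$ for all $K$. The
last part of Lemma \ref{lem:gate} gives the rate for all $n$ at depth $O(\log r)$.

\emph{Step 5: the upper bound in (i).} Let $n$ be large, and let $B$ be a power of $2$ between
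$n^{1/5}$ and $n^{1/4}$. For $y\in[0,1)$, the first $\log_2B$ binary digits of $y$ and the
fractional part of $By$ are linear combinations of $y$ and the $\sigma_0(By-j)$, $1\le j<B$.
Store them in an identity layer and repeat with the fractional part. Starting from $y=x/2$,
$\lceil5K\rceil+1$ rounds give $x\in I$, up to $o(n^{-K})$, as a linear function of $O(\log n)$
bits. One more layer evaluates any fixed polynomial of this approximation. The size is
$o(\sqrt n)$. So, for every $m$, $\mathsf G(m,L,K,\N)$ holds with uniform gates and
$L=2\lceil5K\rceil+3$. Taking $K=r/d$ gives the rate for all $n$ at depth $O(r)$, also for
$p=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:plain}]
The lower bounds pass to a subclass. For the upper bounds, it suffices to approximate each
$H\in\cH_{L,n}$ arbitrarily well in $L^p(X)$ by $\sigma$-nets of the same depth and size at most
$2n+1$. Discard the neurons that do not affect the output, so that at most $n$ remain.

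As $R\to\infty$, $\sigma(Rt+\sqrt R)\to\sigma_0(t)$ boundedly at every $t$. Make this replacement
one layer at a time, starting from the last. The part of the net above the current layer is then
continuous, so dominated convergence applies at each stage.

Next choose $t_0$ with $\sigma'(t_0)\ne0$. The functions
$(\sigma(t_0+\epsilon t)-\sigma(t_0))/(\epsilon\sigma'(t_0))$ converge to $t$ uniformly on bounded
sets as $\epsilon\to0$. Use them to replace the identity neurons. The only new nonzero parameters
are biases, at most one for each neuron and one for the output.
\end{proof}

\begin{example}\label{ex}
The set $\cS$ cannot always be $\N$. Put $\delta_1=1/2$, $M_j=\delta_j^{-j}$ and
$\delta_{j+1}=M_j^{-2}$. Let $\sigma$ be the indicator of the union of the intervals
\[
\Big[j+\frac i{M_j},\ j+\frac{i+\delta_j}{M_j}\Big),\qquad j\ge1,\quad0\le i<M_j .
\]
For each $m$, the step $\delta_j/M_j$ on $[j,j+1]$ gives $\Omega_m(1/M_j)\ge\delta_j=M_j^{-1/j}$
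for large $j$. So $m(\sigma)=\infty$.

Now take any interval $J$. Delete the intervals of index greater than $j$ whose whole period lies
in $J$. This changes $\sigma$ on a set of measure at most $M_j^{-2}|J|$ and leaves a step function
with $O(M_j)$ pieces on $J$. For $n=M_j\ge4$, use this in place of Lemma \ref{lem:test} in the
proof of Proposition \ref{prop:lower}. All polynomials there are now affine, so preimages preserve
relative measure. We obtain $R\le(Cn^2)^L$ pieces, and hence $E_{L,n}(r)_1\ge c_Ln^{-4L}$ for
$n=M_j$. When $r>4Ld$, the rate $n^{-r/d}$ fails along these sizes.
\end{example}

\subsection{Proofs of Theorems \ref{thm:porous} and \ref{thm:sparse}}

\begin{proof}[Proof of Theorem \ref{thm:porous}]
Suppose that $\Sigma$ is porous. There is an integer $B$ such that one of the $B$ equal parts of
any interval misses $\Sigma$. So at most $(B-1)^j$ of its $B^j$ equal parts meet $\Sigma$. Since
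$\Delta_t^2\sigma(x)=0$ unless $[x,x+2t]$ meets $\Sigma$, we get $m(\sigma)\le2$. Steps 3 and 5
above give $L_\sigma(r)\asymp r$ for $1\le p\le\infty$.

Suppose now that $\Sigma$ is not porous, and let $M$ be a large power of $2$. The \emph{cells} of
a half-open interval are its $M$ equal half-open parts. There is an interval all of whose cells
meet $\Sigma$, and whose triple lies on one side of $0$. Call a dyadic subinterval of it
\emph{rich} if at least half of its cells meet $\Sigma$. Since $\Sigma$ is locally finite, there
is a shortest rich interval. Rescale the variable so that this interval is $[0,1)$.

A \emph{gap} is a component of $\R\setminus\Sigma$. No cell of $[0,1)$ is rich. So at least half
of each cell is covered by gaps of length at least $M^{-2}$. Among the gaps meeting $I$, at most
$M^{1/2}+2$ are longer than $M^{-1/2}$ or not contained in $I$. A cell that meets both $\Sigma$
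and such a gap has an endpoint of the gap in its closure, so there are $O(M^{1/2})$ such cells.
At least $M/2$ cells meet $\Sigma$. Hence the gaps contained in $I$ with lengths in
$[M^{-2},M^{-1/2}]$ have total length at least $1/5$. Sort them by dyadic length. For some
$h\in[M^{-2}/4,M^{-1/2}]$, at least $c/(h\log M)$ of them have length between $4h$ and $8h$.

Let $F=-\Delta_{2h}\sigma$ in case (a). In case (b) let $F=\pm\Delta_h^2\sigma$, with the sign
chosen so that $F\le0$ on $I$. For $x\in I$, we have $F(x)=0$ if $[x,x+2h]$ misses $\Sigma$, and
$F(x)<0$ if $(x,x+2h)$ meets $\Sigma$. So the corresponding $\chi\in\cX_3$ is a step function with
$O(1/h)$ discontinuities per period.

Let $y$ be the right endpoint of one of the selected gaps. Then $\chi=1$ on $(y-4h,y-2h)$ and
$\chi=0$ on $(y-2h,y)$. The integral of $|A_h\Delta_h\chi|$ over $(y-4h,y-2h)$ therefore equals
$h$. Summing over the selected gaps gives
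\[
\|A_h\Delta_h\chi\|_1\ge c/\log M .
\]
As $M\to\infty$, these pairs form an oscillating sequence with $\Lambda\le C\log^2M$.

Given $n$, take $M=2^{\lceil\log^2n\rceil}$. Proposition \ref{prop:osc} gives uniform gates whose
size is polylogarithmic in $n$ and whose accuracy is $e^{-c\log^2n}$. Thus $\mathsf G(m,9,K,\N)$
holds with uniform gates for all $m$ and $K$. Lemma \ref{lem:gate} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
The proofs above give $\mathsf G(m,9,K,\cS)$ for all $m$ and $K$. In the non-porous case they give
it with $\cS=\N$ and uniform gates. Since $N\le n^T$, the first term in the bound of Lemma
\ref{lem:gate} is at least a fixed negative power of $n$. Choose $K$ so large that the gate error
is below both this power and $n^{-T}$. For the finitely many remaining values of $n$, the number
$N$ is bounded and $H=0$ suffices.
\end{proof}

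\end{document}
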